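# Iterative Sketching for Least Squares in Linear Time with Exponentially Small Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study overdetermined least squares with a dense $N\times d$ data matrix. The iterative double sketching (IDS) algorithm of Wang, Ouyang and Xu reaches accuracy about $\sqrt{d/N}$ with leading cost $O(Nd)$. In IDS, and in the later algorithms we know, the coefficient of $Nd$ becomes unbounded once the failure probability $\delta$ is superpolynomially small. We remove $\delta$ from this coefficient. For every fixed $\nu>0$, accuracy $\epsilon$ is reached with probability $1-\delta$ in
$$O\Big(\Big(1+\frac{\log(1/\epsilon)}{\log N}\Big)Nd+\big(d^{\omega}\log(e/\delta)\big)^{1+\nu}\Big)$$
operations, whatever the condition number. Here $\omega$ is the exponent of matrix multiplication. For very tall data, linear time thus allows a failure probability that is almost exponentially small in $N$. The main tool is a deterministic linear-time transform that spreads every vector over almost linearly many coordinates. We also sketch the digits of the data when forming gradients. For polynomially conditioned data and $\epsilon\ge N^{-d}$, this lowers the floating-point operation count of the iterations from linear to logarithmic in $\log(1/\epsilon)$.

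## 1. Introduction

Let $A\in\mathbb R^{N\times d}$ have rank $d$, with $N\ge2$, and let $y\in\mathbb R^N$. The least-squares solution is
$$x^*:=\arg\min_{x\in\mathbb R^d}\tfrac12\|Ax-y\|^2=H^{-1}A^\top y,\qquad H:=A^\top A. \tag{1}$$
We say that $x$ has *accuracy* $\epsilon\in(0,1)$ if
$$\|A(x-x^*)\|\le\epsilon\|Ax^*-y\|. \tag{2}$$

Forming $H$ costs more than reading the data. Sketching algorithms therefore build a random approximation $\tilde H$ and use it as a preconditioner (Rokhlin & Tygert, 2008). The simplest example is the iterative Hessian sketch (IHS) of Pilanci & Wainwright (2016), here with a fixed sketch:
$$x_{t+1}=x_t-\tilde H^{-1}A^\top(Ax_t-y). \tag{3}$$

Wang, Ouyang & Xu (2022) sketch the gradient as well. Their main result, Theorem 4.3, concerns $T$ iterations of which the last $s$ use exact gradients. It states that, with probability at least $1-3\delta$,
$$\|A(x_T-x^*)\|\le 2^{-T}\|A(x_0-x^*)\|+\frac{O(1)}{2^{s}\delta}\sqrt{\frac dN}\,\|Ax^*-y\|. \tag{4}$$
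For constant $\delta$, the cost is $O((s+1)Nd+d^3\log d)$. Two difficulties appear when one asks for more.

The first is confidence. The bound (4) grows like $1/\delta$, and it requires $N$ to be at least of order $d^2/\delta$. Some restriction of this kind is unavoidable for IDS. If $d=1$ and $A=(1,1,0,\dots,0)^\top$, its first sketch of $A$ is zero with probability $1/(2N-2)$. Other sketches are more reliable, but they pay for this with repeated passes, more nonzero entries per column, or a Hadamard transform.

The second is precision. The best known iterations gain $O(\log N)$ bits of accuracy for each $O(Nd)$ operations. Their cost is linear in
$$T_\epsilon:=1+\frac{\log(1/\epsilon)}{\log N}.$$

This paper addresses both difficulties.

### 1.1. Our Contributions

We construct *spreading matrices* (Theorem 3.1). They are deterministic, are applied in linear time, and send each vector in $\mathbb R^n$ to a vector with $\Omega(n^{1-\gamma})$ significant coordinates, for any fixed $\gamma>0$.

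From them we build a Hessian sketch of polynomially small distortion, in whose cost $\log(1/\delta)$ enters only additively (Theorem 3.2). This gives our main result, Theorem 3.3. Accuracy $\epsilon$ and confidence $1-\delta$ cost
$$O(T_\epsilon Nd+P_\delta),\qquad P_\delta:=\big(d^\omega\log(e/\delta)\big)^{1+\nu}.$$
The model is exact arithmetic, as for (4), and nothing is assumed about the data beyond full column rank. The term $P_\delta$ is absorbed whenever $\log(e/\delta)\le (Nd)^{1-\nu}/d^\omega$. A variant never returns a wrong answer (Corollary 3.4).

Finally, we run the iterations in floating-point arithmetic with $O(\log(N\kappa/\epsilon))$ bits, where $\kappa$ bounds the condition number of $A$. If $\kappa=N^{O(1)}$ and $\epsilon\ge N^{-d}$, they need only $O(Nd\log(2T_\epsilon))$ operations (Theorem 4.2). Table 1 compares the bounds.

*Table 1.* Order of the coefficient of $Nd$ in the operation count. Additive terms polynomial in $d$ and $\log(1/\delta)$ are omitted. The third and fourth rows are direct combinations of known results.

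| Method | Coefficient of $Nd$ |
|---|---|
| IDS (Wang et al., 2022), constant $\delta$ | $\max\{1,\ \log_2\frac1\epsilon-\frac12\log_2\frac{N}{d\log^3d}\}$ |
| Variance-reduced Newton (Dereziński, 2022), constant $\delta$ | $\log N+\frac{\log(1/\epsilon)}{\log(N/d)}$ |
| Randomized Hadamard sketch with (3) | $T_\epsilon+\log N$ |
| Repeated row sampling (Cohen et al., 2015) with (3) | $T_\epsilon+\frac{\log(1/\delta)}{\log N}$ |
| **Theorem 3.3** | $T_\epsilon$ |
| **Theorem 4.2** (floating-point iterations, $\kappa=N^{O(1)}$, $\epsilon\ge N^{-d}$) | $\log(2T_\epsilon)$ |

### 1.2. Related Work

Sequences of growing sketches have been studied further by Chen et al. (2025) and Haas et al. (2026). Dereziński (2022) obtained the iteration cost $Nd\log(1/\epsilon)/\log(N/d)$. Sparse embeddings (Clarkson & Woodruff, 2013), row sampling (Cohen et al., 2015) and leverage score sparsification (Chenakkod et al., 2024) produce Hessian sketches with linear leading cost. Combined with (3), these techniques already give $O(T_\epsilon Nd+d^{\omega+\nu})$ when $\delta\ge N^{-O(1)}$. We claim no novelty for Theorem 3.3 in that range.

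For smaller $\delta$, the randomized Hadamard transform (Ailon & Chazelle, 2009) loses a logarithmic factor. The optimal sparse embedding of Heidary (2026) uses $O(\log(d/\delta))$ nonzero entries per column at constant distortion. Sparse oblivious embeddings cannot avoid a dependence on $\delta$: the counting argument of Chandar (2010) forces $\Omega(\min\{\log(1/\delta)/\log N,\ N/m\})$ nonzero entries per column when there are $m$ rows.

Our sketch depends on the data. Its recursion on a uniform pilot sample comes from Cohen et al. (2015). Estimating leverage scores by random projections comes from Drineas et al. (2012). The new steps are to encode the data before sampling, and to test encoded blocks at several scales.

Spreading matrices are real analogues of the linear-time encodable codes of Spielman (1996), whose repeated halving we borrow. Explicit embeddings of $\ell_2$ into $\ell_1$ are due to Indyk (2007) and Guruswami, Lee & Razborov (2010). They have smaller distortion than ours, but to our knowledge no linear-time evaluation is known for them. We use three further ideas from this literature:

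- Kashin subspaces placed at the vertices of an expander (Guruswami, Lee & Wigderson, 2008).
- Analysis of sparse matrices in $\ell_p$ with $p<2$ (Berinde et al., 2008; Guruswami, Manohar & Mosheiff, 2022).
- Tensor products of embeddings (Indyk & Szarek, 2010).

Section 4 combines a sketched preconditioner with two classical devices: the binary cascade refinement of Kiełbasiński (1981), and Kronecker substitution (see Dumas et al., 2011). The closest result we know is due to Ghadiri et al. (2024). They obtain bit complexity nearly linear in $\log(1/\epsilon)$ for regression with short input entries. In Section 4 the entries may fill the whole working precision.

## 2. Iterative Sketching Framework

In Sections 2 and 3, each real arithmetic operation, comparison, square root and index operation has unit cost. So does drawing a standard normal variable or a uniform element of a finite set. Implied constants may depend on the fixed parameters $\gamma$ and $\nu$, and on nothing else.

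Suppose that, for the augmented matrix $M=[A,\ y]$ and some $\rho\ge3$, we have a matrix $\tilde G$ with
$$(1-\rho^{-1})M^\top M\preceq\tilde G\preceq(1+\rho^{-1})M^\top M. \tag{5}$$
Write its first $d$ rows as $[\tilde H,\ \tilde b]$, and start the iteration (3) at $x_0:=\tilde H^{-1}\tilde b$. The following fact is standard.

**Proposition 2.1.** *Under (5), $\|A(x_0-x^*)\|\le\|Ax^*-y\|$. Each step of (3) multiplies $\|A(x_t-x^*)\|$ by at most $1/(\rho-1)$.*

All the randomness is therefore in the construction of $\tilde G$. Section 3 obtains (5) with $\rho$ a small power of $N$. Section 4 replaces the iteration (3) by a cheaper one.

## 3. Hessian Sketching with Spreading Matrices

A cheap sketch can fail because a few unlucky random choices hide an important row. We first encode the data, so that hiding anything important takes many unlucky choices.

Call a matrix $E$ with $n$ columns *$\rho$-spreading* if $\|E\|\le1$ and, for every matrix $U$ with $n$ rows, at least $n/\rho$ rows of $EU$ have squared norm at least $\|U\|_F^2/(\rho n)$. The property persists when $\rho$ increases.

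**Theorem 3.1.** *Fix $\gamma\in(0,1)$. There is a constant $C_\gamma$ such that, for every $n\ge1$, there is a $(C_\gamma n^\gamma)$-spreading matrix $E_n$ with $n$ columns and at most $C_\gamma n$ rows. A deterministic algorithm constructs a representation of $E_n$ in $O(n)$ operations and applies it to a vector in $O(n)$ operations.*

Algorithm 1 uses these matrices twice. First, a uniform sample of the rows of $E_nM$ sees every direction, and so gives a rough preconditioner $R$. Second, to decide whether a block of $B$ rows of $MR$ has large norm, we encode the block and test each encoded row with one random vector. A block of large norm escapes with probability $\exp(-\Omega(B/\rho))$.

One block size would not suffice. Small blocks escape too often, and keeping every large block that contains a moderately important row keeps too many rows. We use nested sizes. The few blocks that escape at one size lie inside blocks of the next size, and this limits their total norm.

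For a sufficiently large constant $C=C(\gamma)\ge48$, set
$$\rho=\lceil CN^\gamma\rceil,\qquad k=\lceil\log(C/\delta)\rceil,\qquad\tau=\frac1{k\rho^{11}}. \tag{6}$$
Let $j^*$ be the least integer $j\ge3$ with $\rho^j\ge k\rho^2$. These parameters stay fixed throughout the recursion.

**Algorithm 1** $\mathrm{Sketch}(M)$, for $M\in\mathbb R^{n\times d}$ with $n\le N$

1. If $n\le\rho^{20}dk$, return $M^\top M$.
2. Form $M_1$ by keeping each row of $E_nM$ independently with probability $\rho^{-2}$. Abort if $M_1$ has more than $n/\rho$ rows.
3. Set $K\leftarrow\frac12\mathrm{Sketch}(M_1)$. Compute $R\in\mathbb R^{d\times d}$ with $KRR^\top K=K$.
4. Draw independent $g_1,\dots,g_{k\rho}\sim\mathcal N(0,I_d)$ and compute $Rg_1,\dots,Rg_{k\rho}$.
5. Pad $M$ with zero rows up to a multiple of $\rho^{j^*}$. For each $j=3,\dots,j^*$, cut the rows into consecutive blocks of size $B=\rho^j$. For each block $I$:
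   - Compute $E_BM_I$.
   - For each of its rows $c^\top$, draw an independent uniform $l\in\{1,\dots,k\rho\}$. The row *fires* if $(c^\top Rg_l)^2\ge\tau$.
   - *Mark* $I$ if at least $B/(4\rho)$ of these rows fire.
6. Form $M_2$ from the $n$ original rows. Keep each row that lies in a marked block. Keep each other row independently with probability $\rho^{-2}$, multiplied by $\rho$. Abort if $M_2$ has more than $n/\rho$ rows.
7. Return $\mathrm{Sketch}(M_2)$.

**Theorem 3.2.** *Fix $\gamma\in(0,1)$. Let $M\in\mathbb R^{N\times d}$ have any rank, and let $\delta\in(0,1)$. Algorithm 1 always stops within*
$$O\big(Nd+N^{20\gamma}d^{\omega+\gamma}\log(e/\delta)\big)$$
*operations. Any matrix $\tilde G$ it returns satisfies $0\preceq\tilde G\preceq N^2M^\top M$. With probability at least $1-\delta$, it returns a matrix satisfying (5).*

Our main result follows by applying this to $[A,\ y]$, with $d+1$ in place of $d$.

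**Theorem 3.3.** *For every $\nu>0$ there is $\gamma>0$ with the following property. Compute $\tilde G=\mathrm{Sketch}([A,\ y])$ and run (3) as in Section 2. With probability at least $1-\delta$, simultaneously for all $T\ge0$,*
$$\|A(x_T-x^*)\|\le N^{-\gamma T}\|A(x_0-x^*)\|\le N^{-\gamma T}\|Ax^*-y\|. \tag{7}$$
*Computing $x_T$ takes $O((T+1)Nd+P_\delta)$ operations in the worst case. In particular, accuracy $\epsilon$ costs $O(T_\epsilon Nd+P_\delta)$.*

Unlike (4), the bound (7) does not involve $\delta$, and it imposes no relation between $N$, $d$ and $\delta$. For example, let $N=d^2$. Since $\omega<2.38$, every fixed inverse polynomial accuracy is reached in $O(Nd)$ operations with $\delta=\exp(-d^{0.6})$. If $N$ is at least a sufficiently large power of $d$, one may take $\delta=\exp(-N^{0.99})$.

The unconditional bound $\tilde G\preceq N^2M^\top M$ also lets us certify the output.

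**Corollary 3.4.** *There is an algorithm whose output always satisfies (2) and which, with probability at least $1-\delta$, uses $O(T_\epsilon Nd+P_\delta)$ operations.*

## 4. IDS with Precision Sketching

The computation of $\tilde H^{-1}$ and $x_0$ does not depend on $\epsilon$. We keep it as it is, and now count the floating-point operations (FLOPs) of the iterations.

Numbers have $w$-bit binary mantissas. Each operation is rounded to nearest, there is no overflow or underflow, and comparisons and scalings by powers of two count as FLOPs. The working precision matters here. A mantissa of order $\log(1/\epsilon)$ bits is needed just to write down a general answer, and $w=O(\log(N\kappa/\epsilon))$ will suffice for us.

IDS stores copies of $A$ with geometrically decreasing numbers of rows. We store copies with geometrically decreasing numbers of digits. Several short entries then fit into one mantissa, and a product with such a copy takes fewer FLOPs.

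**Lemma 4.1.** *Let $X\in\mathbb R^{m\times n}$ have floating-point entries, with $m,n\le N$. Let $\zeta\in(0,1)$ and $b=\lceil\log_2(8N/\zeta)\rceil$, and suppose $w\ge8b$. After $O(mn)$ FLOPs of preprocessing, for any floating-point vector $v$ one can compute, in $O(mnb/w+m+n)$ FLOPs, a vector $\mathrm{mult}(X,v,\zeta)$ with*
$$\|\mathrm{mult}(X,v,\zeta)-Xv\|\le\zeta\|X\|\|v\|.$$

Let $\kappa$ be a known upper bound on the condition number of $A$. Let $W$ and $r$ be $\tilde H^{-1}$ and $y-Ax_0$, rounded to $w$ bits. Put
$$\eta_j=\tfrac18N^{-\gamma2^j},\qquad\zeta_j=\frac{\eta_j}{24\kappa^2},$$
and let $J\ge0$ be the least integer with $\eta_J\le\epsilon/8$.

**Algorithm 2** $\mathrm{Refine}(j,g)$, which approximates $H^{-1}g$

1. If $j=0$, return $\mathrm{mult}(W,g,\zeta_0)$.
2. $z'\leftarrow\mathrm{Refine}(j-1,g)$.
3. $h\leftarrow\mathrm{mult}(A^\top,\mathrm{mult}(A,z',\zeta_j),\zeta_j)$.
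4. $z''\leftarrow\mathrm{Refine}(j-1,g-h)$.
5. Return $z'+z''$.

**Theorem 4.2.** *Suppose that $A$ has $w$-bit floating-point entries and that $w\ge C'\log(N\kappa/\epsilon)$, for a sufficiently large constant $C'=C'(\gamma)$. Let*
$$z=\mathrm{Refine}\big(J,\ \mathrm{mult}(A^\top,r,\epsilon/(16\kappa))\big).$$
*Whenever (5) holds, and hence with probability at least $1-\delta$, the vector $x_0+z$ has accuracy $\epsilon$. The number of FLOPs used to compute $z$, including the preprocessing of Lemma 4.1, is*
$$O\Big(\Big(\log(2T_\epsilon)+\min\Big\{T_\epsilon,\frac{\log\kappa}{\log N}\Big\}\Big)Nd+T_\epsilon N\Big). \tag{8}$$

The bound (8) is never worse than the $O(T_\epsilon Nd)$ FLOPs of iteration (3). If $\kappa=N^{O(1)}$ and $\epsilon\ge N^{-d}$, the total count, including Algorithm 1, is
$$O\Big(Nd\log\Big(2+\frac{\log(1/\epsilon)}{\log N}\Big)+P_\delta\Big).$$

## 5. Discussion

For dense least squares, the coefficient of $Nd$ need not depend on the failure probability. For polynomially conditioned floating-point data, it need only depend doubly logarithmically on $1/\epsilon$. These are asymptotic statements. The constants grow quickly as $\nu$ decreases, and we report no experiments.

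Several questions remain. Spreading matrices destroy sparsity, so our bounds involve $Nd$ and not the number of nonzero entries. The running time in Corollary 3.4 is still random.

Theorem 4.2 relies on packing digits into a mantissa. It gives no gain when $\log\kappa$ is comparable to $\log(1/\epsilon)$, and its preconditioner is analyzed in exact arithmetic. We do not know whether the factor $T_\epsilon$ can be improved independently of the condition number.

## References

Ailon, N. and Chazelle, B. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1), 2009.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., and Strauss, M. J. Combining geometry and combinatorics: A unified approach to sparse signal recovery, 2008. arXiv:0804.4666.

Bunch, J. R. and Hopcroft, J. E. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28, 1974.

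Chandar, V. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

Chen, G.-Y., Xie, D.-Y., and Yang, X. Sequential least-squares estimators with fast randomized sketching for linear statistical models, 2025. arXiv:2509.06856.

Chenakkod, S., Dereziński, M., Dong, X., and Rudelson, M. Optimal embedding dimension for sparse subspace embeddings. In *STOC*, 2024.

Clarkson, K. L. and Woodruff, D. P. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Dereziński, M. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches, 2022. arXiv:2206.02702.

Drineas, P., Magdon-Ismail, M., Mahoney, M. W., and Woodruff, D. P. Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research*, 13, 2012.

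Dumas, J.-G., Fousse, L., and Salvy, B. Simultaneous modular reduction and Kronecker substitution for small finite fields. *Journal of Symbolic Computation*, 46(7), 2011.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization, 2024. arXiv:2403.19146.

Guruswami, V., Lee, J. R., and Razborov, A. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 30(1), 2010.

Guruswami, V., Lee, J. R., and Wigderson, A. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. In *RANDOM*, 2008.

Guruswami, V., Manohar, P., and Mosheiff, J. $\ell_p$-spread and restricted isometry properties of sparse random matrices. In *CCC*, 2022.

Haas, I.-B., Giles, M. B., and Nakatsukasa, Y. A multilevel sketch-and-solve method for overdetermined least squares problems, 2026. arXiv:2605.25809.

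Heidary, D. SparseStack is an optimal oblivious subspace embedding, 2026. arXiv:2609.02978.

Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

Ibarra, O. H., Moran, S., and Hui, R. A generalization of the fast LUP matrix decomposition algorithm and applications. *Journal of Algorithms*, 3(1), 1982.

Indyk, P. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In *STOC*, 2007.

Indyk, P. and Szarek, S. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction. In *RANDOM*, 2010.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41(2), 1977.

Kiełbasiński, A. Iterative refinement for linear systems in variable-precision arithmetic. *BIT*, 21, 1981.

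Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, 17, 2016.

Rokhlin, V. and Tygert, M. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 105(36), 2008.

Spielman, D. A. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Wang, R., Ouyang, Y., and Xu, W. Iterative double sketching for faster least-squares optimization. In *ICML*, PMLR 162, 2022.

## A. Proofs of Theoretical Results

### A.1. Notations and Cited Results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_G=(x^\top Gx)^{1/2}$. The pseudoinverse of $G$ is $G^+$. We use the following known results.

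**(F1)** (Kashin, 1977.) There is an absolute constant $C_0\ge1$ such that, for every $D$ divisible by 16, $\mathbb R^D$ has a subspace of codimension $D/16$ on which $\|z\|\le C_0D^{-1/2}\|z\|_1$.

**(F2)** (Guruswami, Lee & Razborov, 2010.) Given $m$, a deterministic polynomial-time algorithm constructs a subspace of $\mathbb R^m$ of dimension $(1-o(1))m$ on which $\|z\|_1\ge(\log m)^{-O(\log\log\log m)}\sqrt m\,\|z\|$.

**(F3)** (Margulis, Gabber and Galil; see Hoory et al., 2006, Section 8.) For every $v\ge1$ there is an 8-regular multigraph on $\mathbb Z_v^2$, given by fixed affine maps, whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$.

**(F4)** (Chernoff bounds.) If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$. Also $\Pr(Z\ge s)\le2^{-s}$ for $s\ge6\mu$.

**(F5)** (Matrix Bernstein; Tropp, 2012.) Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le\ell$ and $\|\sum_i\mathbb EX_i^2\|\le\ell$. For $0<s\le1$, $\Pr(\|\sum_iX_i\|\ge s)\le2d\exp(-s^2/(4\ell))$.

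**(F6)** For a positive semidefinite $K\in\mathbb R^{d\times d}$, a matrix $R$ with $KRR^\top K=K$ can be computed in $O(d^{\omega+\gamma})$ operations. To do so, find a maximal set $I$ of independent columns (Ibarra et al., 1982). Then $K_{II}$ is positive definite and $K=K_{\cdot I}K_{II}^{-1}K_{I\cdot}$. Block Cholesky factorization and triangular inversion (Bunch & Hopcroft, 1974) give $R_0$ with $R_0R_0^\top=K_{II}^{-1}$. Pad $R_0$ with zeros.

### A.2. Proof of Proposition 2.1

The vector $x_0$ minimizes the quadratic form of $\tilde G$ over vectors $(x,-1)$. By (5),
$$\|Ax_0-y\|^2\le\frac{\rho+1}{\rho-1}\|Ax^*-y\|^2.$$
The Pythagorean theorem then gives $\|A(x_0-x^*)\|^2\le\frac2{\rho-1}\|Ax^*-y\|^2$, which is the first claim.

Next,
$$H^{1/2}(x_{t+1}-x^*)=(I-H^{1/2}\tilde H^{-1}H^{1/2})H^{1/2}(x_t-x^*).$$
By (5), the eigenvalues of $H^{1/2}\tilde H^{-1}H^{1/2}$ lie in $[\frac\rho{\rho+1},\frac\rho{\rho-1}]$. This proves the second claim. □

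### A.3. Proof of Theorem 3.1

Put $a=\gamma/8$ and define $p\in(1,2)$ by $1/p=1/2+a$. The first lemma halves the dimension while losing only a constant factor in the $\ell_p$ norm of sparse vectors. We will apply it many times, and convert to the Euclidean norm only once.

**Lemma A.1.** *There is a constant $L\ge2$ such that, for every even $n$, one can construct in $O(n)$ operations a matrix $S_n\in\mathbb R^{(n/2)\times n}$ with these properties: $\|S_n\|\le1$; each column has at most $L$ nonzero entries; and $\|S_nx\|_p\ge\|x\|_p/L$ whenever $x$ has at most $n/L$ nonzero entries.*

*Proof.* Choose a constant integer $t\ge2$ such that $\lambda=(5\sqrt2/8)^t$ satisfies $2C_0(2\lambda)^a\le1/2$. Set $D=8^t$ and $L=\max\{D/\lambda,\ 3(C_0+1)D\}$. If $n<D$, then $n/L<1$ and $S_n=0$ works. Assume $n\ge D$.

Fix $\Gamma\in\mathbb R^{(D/16)\times D}$ with orthonormal rows whose kernel is the subspace in (F1). This matrix has constant size and depends only on $\gamma$. Decompose $z\in\mathbb R^D$ as $z_1+z_2$, with $z_1\in\ker\Gamma$ and $z_2\perp\ker\Gamma$. Then $\|z_2\|=\|\Gamma z\|$ and $\|z_1\|_1\le\|z\|_1+\sqrt D\|\Gamma z\|$. Therefore
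$$\|z\|\le C_0D^{-1/2}\|z\|_1+(C_0+1)\|\Gamma z\|\le C_0D^{-a}\|z\|_p+(C_0+1)\|\Gamma z\|_p. \tag{9}$$

Let $V=\lceil\sqrt{n/D}\,\rceil^2$, so that $n\le VD\le4n$. Take the $t$th power of the adjacency matrix in (F3) on $V$ vertices, and regard it as a $D$-regular bipartite multigraph with $V$ vertices on each side. Identify $x$, padded with zeros, with a vector on the $VD$ edges. For a vertex $u$, let $x_u\in\mathbb R^D$ list the entries on its edges. Define
$$S_nx=2^{-1/2}(\Gamma x_u)_u.$$
There are $VD/8\le n/2$ coordinates, and we pad them with zeros. Each edge has two endpoints, so $\|S_n\|\le1$ and each column has at most $D/8$ nonzero entries. The construction takes $O(n)$ operations.

Let $F$ be the support of $x$, with $|F|\le n/L\le\lambda V$. Take a nonempty $F'\subseteq F$, with left and right endpoint sets $Y$ and $Y'$. Both sets have size at most $\lambda V$. The eigenvalue bound gives
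$$|F'|\le\frac{D|Y||Y'|}V+\lambda D\sqrt{|Y||Y'|}\le2\lambda D\sqrt{|Y||Y'|}\le\lambda D(|Y|+|Y'|).$$
So some vertex meets at least one and at most $2\lambda D$ edges of $F'$. Starting from $F'=F$, assign these edges to that vertex, delete them, and repeat. This partitions $F$ into sets $F_u$ of edges at $u$, each of size at most $2\lambda D$.

By Hölder's inequality, (9) and $2\lambda\le1$,
$$\|x_{F_u}\|_p\le(2\lambda D)^a\|x_u\|\le C_0(2\lambda)^a\|x_u\|_p+(C_0+1)D^a\|\Gamma x_u\|_p.$$
Take the $\ell_p$ norm over $u$ and use $\sum_u\|x_u\|_p^p=2\|x\|_p^p$. We get
$$\|x\|_p\le\tfrac12\|x\|_p+\sqrt2(C_0+1)D^a\|S_nx\|_p,$$
and hence $\|x\|_p\le L\|S_nx\|_p$. □

**Lemma A.2.** *Suppose $\|Qx\|_1\ge\alpha\|x\|$ for all $x$. Then, for every matrix $U$, the Euclidean norms of the rows of $QU$ sum to at least $\alpha\|U\|_F$. If also $\|Q'x\|_1\ge\alpha'\|x\|$ for all $x$, then $\|(Q\otimes Q')x\|_1\ge\alpha\alpha'\|x\|$ for all $x$.*

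*Proof.* Let $U_c$ denote the columns of $U$. Apply the triangle inequality to the vectors $(|(QU)_{ic}|)_c$:
$$\sum_i\|(QU)_{i\cdot}\|\ge\Big(\sum_c\|QU_c\|_1^2\Big)^{1/2}\ge\alpha\|U\|_F.$$
For the second claim, the sum of the absolute entries of $QUQ'^\top$ is at least $\alpha'\sum_i\|(QU)_{i\cdot}\|$. □

*Proof of Theorem 3.1.* First let $n$ be a power of two. Put $s=\lfloor a\log n/\log(2L)\rfloor$, so that $(2L)^s\le n^a$. Let
$$\Phi=S_{n/2^{s-1}}\cdots S_{n/2}S_n,$$
with $\Phi=I$ if $s=0$. Then $\|\Phi\|\le1$. The sizes of the factors decrease geometrically, so $\Phi$ is constructed and applied in $O(n)$ operations.

Let $m=n^{1-a}$, and suppose $x$ has at most $m$ nonzero entries. After $j<s$ factors, its image has at most $L^jm\le(n/2^j)/L$ nonzero entries. Lemma A.1 thus applies to every factor, and
$$\|\Phi x\|\ge n^{-a}\|\Phi x\|_p\ge n^{-a}L^{-s}\|x\|_p\ge n^{-2a}\|x\|.$$
For arbitrary $x$, let $x'$ keep its $\lfloor m\rfloor$ entries of largest magnitude. Every other entry has magnitude at most $\|x\|_1/m$, so $\|x-x'\|\le\|x\|_1/\sqrt m$. Since $\|x'\|\le n^{2a}(\|\Phi x\|+\|x-x'\|)$, we obtain
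$$\|x\|\le n^{2a}\big(\|\Phi x\|+2\|x\|_1/\sqrt m\big). \tag{10}$$

The vector $\Phi x$ has length $n'=n/2^s$, where $m\le n'\le2n^{1-c}$ and $c=a/\log_2(2L)$. We can therefore afford a slower transform on it.

By (F2) and Gram–Schmidt orthogonalization, for every $b$ we can construct, in time polynomial in $b$, a matrix $Q_b\in\mathbb R^{2b\times b}$ with orthonormal columns and $\|Q_bz\|_1\ge c_1b^{1/2-a}\|z\|$. Here $c_1>0$ is a constant. For bounded $b$, any matrix with orthonormal columns will do.

For a constant integer $h\ge1/c$, write $n'=b_1\cdots b_h$ with powers of two $b_i\le2n^{1/h}$. Let $Q=Q_{b_1}\otimes\cdots\otimes Q_{b_h}$. If $h$ is large enough, all factors are constructed in $O(n)$ operations. Applying them one at a time costs $O(n'n^{1/h})=O(n)$. Moreover $\|Q\|=1$, and by Lemma A.2,
$$\|Qz\|_1\ge c_1^h(n')^{1/2-a}\|z\|\ge c_1^hn^{-a}\sqrt m\,\|z\|. \tag{11}$$

Define
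$$E_nx=2^{-1/2}(x,\ Q\Phi x).$$
This matrix has norm at most 1 and at most $C_1n$ rows, where $C_1=1+2^h$. By (10) and (11), $\|E_nx\|_1\ge\sqrt n\|x\|/\Delta$ for some $\Delta=O(n^{4a})$ with $\Delta\ge1$.

The spreading condition is trivial for $U=0$, so let $\|U\|_F=1$. By Lemma A.2, the row norms of $E_nU$ sum to at least $\sqrt n/\Delta$. Rows of norm below $1/(2C_1\Delta\sqrt n)$ contribute at most $\sqrt n/(2\Delta)$. If there are $q$ other rows, they contribute at most $\sqrt q$, because $\|E_nU\|_F\le1$. Hence $q\ge n/(4\Delta^2)$. So $E_n$ is $(4C_1^2\Delta^2)$-spreading, and $\Delta^2=O(n^\gamma)$.

For general $n$, pad with zeros to the next power of two. This at most doubles the spreading parameter. □

### A.4. Proof of Theorem 3.2

By enlarging $C$ in (6), we may assume that $\rho$ exceeds any prescribed multiple of $\log(\rho N)$, where the multiple depends only on $\gamma$. We use this without further comment. Every $E_n$ with $n\le N$ is then $\rho$-spreading.

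The next three lemmas concern one call with a fixed input $M$ having $n>\rho^{20}dk$ rows. Write $m_i^\top$ for these rows and $G=M^\top M$. Since $\rho^{j^*}\le k\rho^3\le n\le N$, there are at most $1/\gamma$ block sizes, and the padded matrix has at most $2n$ rows.

**Lemma A.3.** *With probability at least $1-2e^{-k}$, the matrix $M_1$ has at most $n/\rho$ rows and $G/(4\rho^4)\preceq M_1^\top M_1\preceq G$.*

*Proof.* The expected number of rows is at most $C_\gamma n/\rho^2\le n/(6\rho)$. By (F4), the bound on the number of rows fails with probability at most $2^{-n/\rho}\le e^{-k}$.

Write $M_1=\Pi E_nM$, where $\Pi$ selects rows. As $\|\Pi E_n\|\le1$, we have $M_1^\top M_1\preceq G$.

Fix a unit vector $z$ in the range of $M$. At least $n/\rho$ entries of $E_nz$ have square at least $1/(\rho n)$. By (F4), except with probability $\exp(-n/(8\rho^3))$, at least $n/(2\rho^3)$ of them are selected. In that case $\|\Pi E_nz\|\ge1/(\sqrt2\rho^2)$.

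The unit sphere of the range has a $1/(5\rho^2)$-net with at most $(1+10\rho^2)^d$ points. Since $n>\rho^{20}dk$, the last inequality holds on the whole net except with probability $e^{-k}$. Using $\|\Pi E_n\|\le1$, we conclude that $\|\Pi E_nz\|\ge1/(2\rho^2)$ on the whole sphere. □

Suppose now that
$$\rho^{-5}G\preceq K\preceq G. \tag{12}$$
Let $U=MR$, with rows $u_i^\top$. Each $m_i$ lies in the range of $K$, so $\|u_i\|^2=m_i^\top K^+m_i$. It follows that
$$m_i^\top G^+m_i\le\|u_i\|^2,\qquad\|U\|_F^2=\operatorname{tr}(K^+G)\le\rho^5d. \tag{13}$$
Call a row *marked* if it lies in some marked block.

**Lemma A.4.** *Fix $K$ satisfying (12). With probability at least $1-(2+1/\gamma)e^{-k}$, both of the following hold.*

*(a) At most $n/(2\rho)$ rows are marked.*

*(b) There is a set $\mathcal X$ of unmarked rows with $\sum_{i\in\mathcal X}\|u_i\|^2\le\rho^{-6}$, such that every other unmarked row has $\|u_i\|^2\le4/(k\rho^7)$.*

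*Proof.* Step 5 computes at most $2C_\gamma n/\gamma\le\rho N$ encoded rows $c^\top$, and they depend only on $M$. Call $g_1,\dots,g_{k\rho}$ *typical* if the following hold for every encoded row, with $u=R^\top c$:

- at least half of the indices $l$ satisfy $(u^\top g_l)^2\ge\|u\|^2/4$;
- the average of $(u^\top g_l)^2$ over $l$ is at most $2\|u\|^2$.

A standard normal variable has magnitude at least $1/2$ with probability above $0.6$. By Hoeffding's inequality, the first condition fails for a given row with probability at most $e^{-k\rho/50}$. By the Chernoff bound for a $\chi^2$ variable, the second fails with probability at most $(2/e)^{k\rho/2}$. So the vectors are typical except with probability $2\rho Ne^{-k\rho/50}\le e^{-k}$.

Fix typical vectors. The encoded rows now fire independently.

*Part (a).* By Markov's inequality, $c^\top$ fires with probability at most $2\|R^\top c\|^2/\tau$. For each block size, the numbers $\|R^\top c\|^2$ sum to at most $\|U\|_F^2$, because $\|E_B\|\le1$. By (13), the expected number of firing rows is at most
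$$\frac{2\rho^5d}{\gamma\tau}\le\frac{\rho^{17}dk}6.$$
By (F4), at most $\rho^{17}dk$ rows fire, except with probability $e^{-k}$. A marked block of size $B$ accounts for at least $B/(4\rho)$ of them. So at most $4\rho^{18}dk\le n/(2\rho)$ rows are marked.

*Part (b).* Call a block $I$ of size $B$ *heavy* if $\|U_I\|_F^2\ge4\rho B\tau$. Call it *missed* if it is heavy and not marked.

If $I$ is heavy, the spreading property gives at least $B/\rho$ encoded rows with $\|R^\top c\|^2\ge4\tau$. Each of them fires with probability at least $1/2$. By (F4) and $B\ge\rho^3$,
$$\Pr(I\text{ is missed})\le e^{-B/(16\rho)}\le e^{-2B/\rho^2}\le N^{-1}e^{-B/\rho^2}.$$
There are at most $N$ blocks of size $B$, and they are missed independently. So at least $s$ of them are missed with probability at most $e^{-sB/\rho^2}$. Take $s=\lceil k\rho^2/B\rceil$ and a union bound over the sizes. Except with probability $e^{-k}/\gamma$,
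$$\text{for every size }B,\text{ fewer than }k\rho^2/B\text{ blocks of size }B\text{ are missed.} \tag{14}$$
In particular, no block of the largest size is missed.

Let $\mathcal X$ consist of the unmarked rows whose block of size $\rho^3$ is heavy. Every other unmarked row has $\|u_i\|^2<4\rho^4\tau=4/(k\rho^7)$.

For $i\in\mathcal X$, let $I$ be the largest heavy block containing $i$, and let $B$ be its size. This block is missed, so it is not of the largest size. The block of size $\rho B$ that contains it is not heavy, by the choice of $I$. Hence $\|U_I\|_F^2<4\rho^2B\tau$. Such blocks $I$ cover $\mathcal X$, and (14) gives
$$\sum_{i\in\mathcal X}\|u_i\|^2\le\sum_B\frac{k\rho^2}B\cdot4\rho^2B\tau\le\frac4{\gamma\rho^7}\le\rho^{-6}.\qquad\square$$

**Lemma A.5.** *Fix $K$ satisfying (12), and marks satisfying (a) and (b). With probability at least $1-2e^{-k}$, the matrix $M_2$ has at most $n/\rho$ rows and*
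$$(1-\rho^{-2})G\preceq M_2^\top M_2\preceq(1+\rho^{-2})G.$$

*Proof.* By (F4), at most $n/(2\rho)$ unmarked rows are kept, except with probability $e^{-k}$. Together with (a), this bounds the number of rows.

Put $b_i=(G^+)^{1/2}m_i$. Then $\sum_ib_ib_i^\top\preceq I$, and $\|b_i\|\le\|u_i\|$ by (13). For an unmarked row, let $\xi_i$ indicate that it is kept, and set $X_i=(\rho^2\xi_i-1)b_ib_i^\top$. It suffices to show $\|\sum_iX_i\|\le\rho^{-2}$, where the sum runs over unmarked rows.

The rows in $\mathcal X$ contribute at most $\rho^2\cdot\rho^{-6}=\rho^{-4}$, whatever the values of $\xi_i$.

For the other rows, put $\ell=4/(k\rho^5)$. Then $\|X_i\|\le\ell$ and
$$\sum_i\mathbb EX_i^2\preceq\rho^2\sum_i\|b_i\|^2b_ib_i^\top\preceq\ell I.$$
By (F5), their sum has norm at most $1/(2\rho^2)$, except with probability $2d\,e^{-k\rho/64}\le e^{-k}$. Adding the two contributions proves the lemma. □

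*Proof of Theorem 3.2.* We prove the probability bound, then the unconditional bound, then the running time.

Put $\pi=(6+1/\gamma)e^{-k}$ and $t_0=\lceil1/\gamma\rceil$. We claim the following for $0\le t\le t_0$. On an input with at most $\min\{N,\rho^{20+t}dk\}$ rows, except with probability $(2^t-1)\pi$, the algorithm returns a matrix between $(1-\rho^{-2})^tG$ and $(1+\rho^{-2})^tG$.

This is clear when Step 1 applies, which covers $t=0$. Otherwise, apply Lemma A.3, and then the induction hypothesis to $M_1$. If both succeed, then $\frac14M_1^\top M_1\preceq K\preceq M_1^\top M_1$, so (12) holds. Now apply Lemmas A.4 and A.5, and then the induction hypothesis to $M_2$. Each stage uses fresh randomness. The total failure probability is at most $\pi+2(2^{t-1}-1)\pi=(2^t-1)\pi$, which proves the claim.

The case $t=t_0$ covers $N$ rows. For large $C$, we have $2^{t_0}\pi\le\delta$, and both $(1\pm\rho^{-2})^{t_0}$ lie within $\rho^{-1}$ of 1. This proves (5).

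Consider a chain of $s$ nested calls that all pass Step 1. The last has more than $\rho$ rows and at most $N/\rho^{s-1}$ rows. Hence $\rho^s\le N$ and $s\le1/\gamma$. We always have $M_2^\top M_2\preceq\rho^2M^\top M$. Following the calls in Step 7 therefore gives $0\preceq\tilde G\preceq N^2M^\top M$.

The recursion has bounded depth and branches twice, so there are $O(1)$ calls. Step 1 costs $O(\rho^{20}kd^{\omega+\gamma})$, by splitting $M$ into square blocks. Steps 3 and 4, apart from the recursive call, cost $O(d^{\omega+\gamma}+k\rho d^2)$ by (F6). Steps 2, 5 and 6 cost $O(nd)$ by Theorem 3.1, since there are $O(1)$ block sizes and each encoded row needs one inner product. Summing these costs completes the proof. □

### A.5. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Choose $\gamma\in(0,1/20)$ with $(1+\gamma)/(1-20\gamma)\le1+\nu$. Since $\rho-1\ge N^\gamma$, the bound (7) follows from Theorem 3.2 and Proposition 2.1. By Young's inequality,
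$$N^{20\gamma}d^{\omega+\gamma}\log(e/\delta)\le N+\big(d^{\omega+\gamma}\log(e/\delta)\big)^{1/(1-20\gamma)}\le N+P_\delta.$$
Inverting $\tilde H$, or detecting that it is singular and stopping, costs $O(d^{\omega+\gamma})$. Each step of (3) costs $O(Nd)$. Finally, $T=\lceil\log(1/\epsilon)/(\gamma\log N)\rceil$ gives accuracy $\epsilon$. □

*Proof of Corollary 3.4.* Choose $T=O(T_\epsilon)$ with $N^{\gamma T}\ge3N/\epsilon$. Compute $x_T$ and $g=A^\top(Ax_T-y)$. Accept $x_T$ if
$$N^2g^\top\tilde H^{-1}g\le\tfrac14\epsilon^2\|Ax_T-y\|^2. \tag{15}$$
If the sketch aborts, $\tilde H$ is singular, or (15) fails, compute $x^*$ directly from (1).

Let $e_T=\|A(x_T-x^*)\|$, so that $e_T^2=g^\top H^{-1}g$. Since $\tilde H\preceq N^2H$, the left side of (15) is at least $e_T^2$. Acceptance thus implies $e_T\le\frac\epsilon2(e_T+\|Ax^*-y\|)$, and hence (2).

If (5) holds, the left side of (15) is at most $2N^2e_T^2\le\frac29\epsilon^2\|Ax^*-y\|^2$. In that case $x_T$ is accepted. □

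### A.6. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* A number of magnitude at most $2^{w-2}$ is rounded to a nearest integer by adding and then subtracting $3\cdot2^{w-2}$. Denote this operation by $\mathrm{rd}$.

We may assume that $X$ and $v$ are nonzero. Let $\alpha$ and $\alpha'$ be the largest magnitudes of their entries. Divide by these numbers, multiply by $2^b$, and apply $\mathrm{rd}$. This gives integer arrays $\hat X$ and $\hat v$. Their entries have magnitude at most $2^b$, and are within 1 of those of $2^bX/\alpha$ and $2^bv/\alpha'$. As $N2^{-b}\le\zeta/8$,
$$\|2^{-b}\alpha\hat X-X\|\le\tfrac\zeta8\|X\|,\qquad\|2^{-b}\alpha'\hat v-v\|\le\tfrac\zeta8\|v\|.$$
We will compute $\hat X\hat v$ exactly. Multiplying it by $4^{-b}\alpha\alpha'$ adds a relative error of at most $3\cdot2^{-w}\le\zeta/8$. The total error is then at most $((1+\zeta/8)^3-1)\|X\|\|v\|\le\zeta\|X\|\|v\|$.

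Put $\beta=2^{3b}$ and $q=\min\{n,\lfloor w/(8b)\rfloor\}$. Number the columns from zero, pad to a multiple of $q$, and define
$$X^{(i,c)}=\sum_{j=0}^{q-1}\hat X_{i,cq+j}\,\beta^j,\qquad v^{(c)}=\sum_{j=0}^{q-1}\hat v_{cq+j}\,\beta^{q-1-j}.$$
The numbers $X^{(i,c)}$ are computed during preprocessing. Expanding the products gives
$$Y_i:=\sum_cX^{(i,c)}v^{(c)}=\sum_{e=0}^{2q-2}f_e\beta^e,\qquad f_{q-1}=(\hat X\hat v)_i.$$
Each entry of row $i$ contributes at most one product to each $f_e$, so $|f_e|\le n4^b\le\beta/8$. The same bound holds for partial sums. All intermediate integers thus have magnitude below $\beta^{2q}\le2^{w-2}$, and are computed exactly.

For every $s$, we have $|\sum_{e<s}f_e\beta^{e-s}|\le1/4$. Consequently
$$f_{q-1}=\mathrm{rd}(Y_i/\beta^{q-1})-\beta\,\mathrm{rd}(Y_i/\beta^q).$$
One product costs $O(m\lceil n/q\rceil+n)=O(mnb/w+m+n)$ FLOPs. □

*Proof of Theorem 4.2.* By the choice of $J$, we have $2^J=O(T_\epsilon)$ and $\log(1/\eta_J)=O(\log(N/\epsilon))$. So for large $C'$, every use of Lemma 4.1 is valid, and $2^{-w}\le\eta_J/(2\rho\sqrt d\,\kappa^2)$. A rounded vector sum has relative Euclidean error at most $2^{-w}$. Its relative error in $\|\cdot\|_H$ or $\|\cdot\|_{H^{-1}}$ is then at most $\kappa2^{-w}\le\eta_J/8$.

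We show by induction on $j\le J$ that, for every floating-point vector $g$,
$$\|\mathrm{Refine}(j,g)-H^{-1}g\|_H\le\eta_j\|g\|_{H^{-1}}. \tag{16}$$
Write $\phi=\|g\|_{H^{-1}}$.

Let $j=0$. By (5), $\|H^{1/2}\tilde H^{-1}H^{1/2}-I\|\le2/\rho$. Rounding $\tilde H^{-1}$ to $W$ adds at most $2\sqrt d\,\kappa^22^{-w}\le1/\rho$. Since $\rho\ge48N^\gamma$,
$$\|H^{1/2}WH^{1/2}-I\|\le3/\rho\le\eta_0/2.$$
The approximate product adds an error whose $H$-norm is at most $\zeta_0\|A\|\|W\|\|g\|\le2\kappa^2\zeta_0\phi\le\eta_0\phi/2$. This proves (16) for $j=0$.

Let $j\ge1$ and put $\eta=\eta_{j-1}\le1/8$, so that $\eta_j=8\eta^2$. Rounded vector sums have relative error at most $\eta^2$ in both norms. By induction, $\|g-Hz'\|_{H^{-1}}\le\eta\phi$ and $\|z'\|_H\le\frac98\phi$. Two applications of Lemma 4.1 give $\|h-Hz'\|\le3\zeta_j\|A\|^2\|z'\|$. Hence
$$\|h-Hz'\|_{H^{-1}}\le3\zeta_j\kappa^2\|z'\|_H\le\tfrac98\eta^2\phi.$$
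In particular, $\|g-h\|_{H^{-1}}\le\phi/4$. The computed value $g'$ of $g-h$ therefore satisfies
$$\|g'-(g-Hz')\|_{H^{-1}}\le2\eta^2\phi,\qquad\|g'\|_{H^{-1}}\le2\eta\phi.$$
By induction again,
$$\|z'+z''-H^{-1}g\|_H\le\|z''-H^{-1}g'\|_H+\|g'-(g-Hz')\|_{H^{-1}}\le4\eta^2\phi.$$
Rounding the last sum adds at most $2\eta^2\phi$. The total is at most $\eta_j\phi$, which proves (16).

Now let $r_0=y-Ax_0$, so that $x^*-x_0=H^{-1}A^\top r_0$. Proposition 2.1 gives $\|r_0\|\le\sqrt2\|Ax^*-y\|$. For $g=\mathrm{mult}(A^\top,r,\epsilon/(16\kappa))$,
$$\|g-A^\top r_0\|_{H^{-1}}\le\tfrac\epsilon{16}\|r\|+\|r-r_0\|\le\tfrac{3\epsilon}{16}\|r_0\|,$$
and so $\|g\|_{H^{-1}}\le2\|r_0\|$. Combining this with (16) and $\eta_J\le\epsilon/8$ yields
$$\|A(x_0+z-x^*)\|\le\big(\tfrac14+\tfrac3{16}\big)\epsilon\|r_0\|\le\epsilon\|Ax^*-y\|.$$

It remains to count FLOPs. Preprocessing for all precisions, together with the first product, costs $O((J+1)Nd)$. There are $2^{J-j}$ calls at level $j$. By Lemma 4.1, each costs
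$$O\big(Nd(2^j\log N+\log\kappa)/w+N\big),$$
apart from its recursive calls. The total is
$$O\Big((J+1)Nd\Big(1+\frac{2^J\log N}w\Big)+\frac{2^J\log\kappa}wNd+2^JN\Big).$$
We have $2^J=O(T_\epsilon)$, $w\ge T_\epsilon\log N$ and $w\ge\log\kappa$. These three bounds give (8). □
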